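# A short proof of a corrected local convergence theorem for a rotationally invariant particle swarm optimizer

Claude

*Autonomous unpublished manuscript*

**Abstract** Bonyadi and Michalewicz (2014) stated that their particle swarm optimizer LcRiPSO is locally convergent whenever its perturbation function $f$ can move each point anywhere in some neighborhood of that point. It is shown that this statement is false as printed, and a corrected statement is proven in about one page. The setting is a continuous objective on a box, an inertia weight $\omega\in[0,1)$, and the personal best rule of the original proof, which accepts only improvements larger than a threshold $\varepsilon_0>0$. Local convergence with precision $\varepsilon$ is proven under three added hypotheses. First, the condition on $f$ holds uniformly in time, which is automatic if the law of $f$ does not change. Second, no particle explodes. Third, either (i) the acceleration coefficients of each particle's permanent neighbors sum to more than $2(1-\omega)$ and $\varepsilon_0<\varepsilon$, or (ii) the neighborhoods have a common radius and $\varepsilon_0$ is small enough. In case (i), every personal best ends within $\varepsilon_0$ of the *global* minimum value. Counterexamples show that none of the three hypotheses can be deleted. For the coefficients and topology of the original paper, every fixed $f$ that satisfies the original condition and has bounded second moments is covered when $\varepsilon_0<\varepsilon$.

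**Keywords** Particle swarm optimizer · Local convergence · Limit points · Swarm explosion

## 1 Introduction

This paper concerns the behavior of a particle swarm optimization (PSO) algorithm on the problem

$$\text{minimize } F(x),\qquad x\in S=[l_1,u_1]\times\dots\times[l_d,u_d]\subset\mathbb R^d,$$

where $l_j<u_j$ for all $j$ and $F$ is continuous.

PSO was introduced by Kennedy and Eberhart (1995), and its standard form can stagnate at points that are not local minimizers (Van den Bergh and Engelbrecht 2010; Lehre and Witt 2013). To remove this defect, Bonyadi and Michalewicz (2014) proposed LcRiPSO, in which each attractor is perturbed by a random function $f$. Their main theorem (Appendix 1 of that paper, called the *original theorem* below) states that a single condition on $f$ makes the algorithm locally convergent.

The original theorem cannot be proven at its printed strength, because it fails even for a quadratic in one variable. We therefore prove a corrected theorem, and show by examples that each of its three added hypotheses is needed. Under these hypotheses the conclusion is the original one, for every particle. The proof avoids following a particle through many random iterations. It considers instead the set of *limit points* of the trajectory, which one probabilistic step shows to be closed under the moves of the particle. The remaining work is a geometric series and a dilation.

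Section 2 describes the algorithm and earlier work, and Sect. 3 discusses three issues in the original theorem. The corrected theorem is presented in Sect. 4 and applied to specific models. Section 5 compares the two proofs and Sect. 6 concludes. The main proof is in Appendix 1, and it does not depend on the other two appendices.

## 2 Background

This section fixes the notation and reviews the results closest to the present one.

### 2.1 Basics of LcRiPSO

Each particle $i\in\{1,\dots,n\}$ has a position $x_t^i$, a velocity $V_t^i$ and a personal best $p_t^i$, with $p_0^i=x_0^i\in S$. The update rules are

$$V_{t+1}^i=\omega V_t^i+\sum_{k\in T_t^i}\varphi_k r_{kt}^i\left(f_{kt}^i(p_t^k)-x_t^i\right),\qquad x_{t+1}^i=x_t^i+V_{t+1}^i, \tag{1}$$

$$p_{t+1}^i=\begin{cases}x_{t+1}^i&\text{if }x_{t+1}^i\in S\text{ and }F(x_{t+1}^i)<F(p_t^i)-\varepsilon_0,\\ p_t^i&\text{otherwise.}\end{cases} \tag{2}$$

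Here $0\le\omega<1$, $\varphi_k>0$ and $\varepsilon_0>0$ are constants. These are Eqs. 22–25 of Bonyadi and Michalewicz (2014), the rules for which the original theorem is argued.

The neighbor set $T_t^i$ contains $i$ and may vary with time. It may also contain an extra index $0$, where $p_t^0=g_t$ is the global best vector (ties go to the smallest index). The *global best topology* is $T_t^i=\{i,0\}$. We fix a set $T^i\ni i$ of *permanent neighbors*, contained in every $T_t^i$, and put

$$\Phi_i=\sum_{k\in T^i}\varphi_k .$$

Let $P_t$ denote probability given the history up to iteration $t$, including the sets $T_t^i$. Under $P_t$, the draws $r_{kt}^i$ and $f_{kt}^i(p_t^k)$ of a particle are independent, and each $r_{kt}^i$ is uniform on $[0,1]$.

A point $c$ is a *local minimizer* if it minimizes $F$ on an open set $I_c\subseteq S$ containing $c$. For a global minimizer we take $I_c=S$. Open subsets of $S$ are understood relative to $S$, since otherwise Eq. 4 below could not hold on the boundary. The *optimality region* is

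$$R_\varepsilon=\bigcup_c\{x\in I_c:F(x)<F(c)+\varepsilon\},$$

and the algorithm is *locally convergent* if

$$\forall i\quad \lim_{t\to\infty}P(p_t^i\in R_\varepsilon)=1. \tag{3}$$

The original theorem claims Eq. 3, for $0<\varepsilon_0\le\varepsilon$, whenever each $y\in S$ lies in an open set $A_y\subseteq S$ such that

$$\forall z\in A_y\ \ \forall\delta>0\qquad P(|f(y)-z|<\delta)>0. \tag{4}$$

### 2.2 Some earlier convergence results

Solis and Wets (1981) gave convergence criteria for random search. Van den Bergh and Engelbrecht (2010) applied them to a PSO variant whose best particle samples around $g_t$, and the original theorem was argued in the same framework. Lehre and Witt (2013) exhibited stagnation of the standard PSO and proved a finite expected hitting time for a noisy PSO on a one-dimensional function. Schmitt and Wanka (2013) proved almost sure convergence to local optima for another modification.

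Later, Bonyadi and Michalewicz (2016a) studied local convergence for the variant SPSO2011 and related update rules, and Tong et al. (2021) proved almost sure convergence for PSO variants with added noise. Recently, Vrabel (2026) refuted a convergence theorem for a different swarm algorithm and stressed that positive success probabilities need not give eventual success. We are not aware of another proof, or a correction, of the original theorem.

Two ideas used below are borrowed. Switching off the attraction until the velocity dies out is the central device of the original proof. Studying a random recursion through the states that a controller could reach is standard in Markov chain theory (Meyn and Tweedie 1993, Chap. 7).

## 3 Some issues in the original theorem and their significance

Each issue below gives a counterexample with $F(x)=(x+1)^2$ on $[-2,2]$. The details are in Appendix 2.

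### 3.1 Shrinking neighborhoods

Equation 4 allows the sets $A_y$ to end at a point that is not optimal. If the acceleration coefficients are small, no particle ever passes that point (Example 1).

Lemma 3 of the original proof excludes this situation through two unstated assumptions. It uses one radius for all iterations. It also places $f(p_t^i)$ in a convex hull that in general contains this point only when $\varphi_i\ge1$. We need only one of two related assumptions: a common radius, or $\Phi_i>2(1-\omega)$. The latter holds whenever $\omega>0$ and two permanent neighbors have $\varphi_k\ge1$.

### 3.2 Swarm explosion

We say that particle $i$ *explodes* if $|x_t^i|+|V_t^i|\to\infty$. The original theorem does not bound the coefficients. With large ones, a particle may leave $S$ forever even when $A_y=S$ (Example 2).

### 3.3 Fading perturbations

If the law of $f$ changes with time, the probabilities in Eq. 4 may be summable, and the swarm may never move (Example 3). We say that Eq. 4 holds *uniformly in time* if the sets $A_y$ can be chosen so that

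$$\forall z\in A_y\ \ \forall\delta>0\qquad P_t(|f_{kt}^i(y)-z|<\delta)\ge c(y,z,\delta)>0, \tag{5}$$

where $A_y$ and $c(y,z,\delta)$ do not depend on $i$, $k$, $t$ or the history.

Call $f$ *fixed* if the law of $f_{kt}^i(y)$ depends only on $i$, $k$ and $y$. For a fixed $f$, Eq. 5 is equivalent to Eq. 4, because there are finitely many pairs $(i,k)$. No uniformity or continuity in $y$ is required.

## 4 Proposed theorem

The theorem is first stated for a general $f$ and then applied to specific models.

### 4.1 Local convergence: general form

**Theorem** *Let $F$ be continuous, let $0\le\omega<1$ and $\varepsilon_0>0$, and let $f$ satisfy Eq. 5. With probability 1, each personal best $p_t^i$ is eventually equal to a constant $p^i$, and for each particle $i$ that does not explode:*

*(a) $F(p^i)\le F(z)+\varepsilon_0$ for all $z\in A_{p^i}$;*

*(b) $F(p^i)\le\min_S F+\varepsilon_0$, provided that $\Phi_i>2(1-\omega)$.*

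**Corollary** *Suppose in addition that, with probability 1, no particle explodes. Then LcRiPSO is locally convergent in each of the following cases:*

*(i) $\Phi_i>2(1-\omega)$ for all $i$, and $\varepsilon_0<\varepsilon$;*

*(ii) for some $h>0$, every $A_y$ contains $\{z\in S:|z-y|<h\}$, and $\varepsilon_0$ is below a positive bound that depends only on $F$, $R_\varepsilon$ and $h$.*

Both statements are proven in Appendix 1. Part (a) is the property that the last paragraph of the original proof identifies with membership in $R_\varepsilon$. That identification is not valid in general, and the Corollary gives two cases in which membership does follow. If sets $I_c$ smaller than $S$ are preferred for the global minimizers, case (i) still holds for all sufficiently small $\varepsilon_0$.

The inequality in (b) has a simple meaning. A particle at rest that is pulled once toward a point, and then coasts, travels up to $\Phi_i/(1-\omega)$ times its distance from that point. If this factor exceeds 2, the particle can stop farther away than it started. Hence arbitrarily small perturbations can be amplified.

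### 4.2 Local convergence: specific models

For a constant neighbor set $T^i$, put

$$m=1+\omega-\frac{\Phi_i}{2},\qquad \gamma=1-\omega^2-\frac1{12}\sum_{k\in T^i}\varphi_k^2-\frac{1-\omega}{1+\omega}\,m^2 .$$

The inequality $\gamma>0$ is the known second-order stability condition (Jiang et al. 2007; Poli 2009; Bonyadi and Michalewicz 2016b). It rules out explosion when $f$ has bounded second moments (Proposition 1 in Appendix 3).

Bonyadi and Michalewicz (2014) use the global best topology with $\omega=0.7298$ and both coefficients equal to $1.4962$. These values give $\gamma\approx0.086>0$ and $\Phi_i=2.9924>0.5404=2(1-\omega)$. Therefore, *with these settings and $0<\varepsilon_0<\varepsilon$, the original theorem holds for every fixed $f$ with bounded second moments.* Moreover, every personal best ends within $\varepsilon_0$ of the global minimum value. This covers their Gaussian model with constant variance.

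In their second Gaussian model, the standard deviation is proportional to the distance from the particle to the attractor, so Eq. 5 need not hold. Proposition 2 in Appendix 3 gives the same conclusion for this model, provided that there are at least two particles, they start at distinct points and draw independently, and none explodes.

## 5 Comparisons

Table 1 lists the tasks in the original proof and their replacements. None of the original lemmas is used.

**Table 1** Components of the two proofs

| Task | Original proof | Present proof |
|---|---|---|
| Obtaining probability 1 | An abstract algorithm, two conditions, and a product bound over blocks of iterations | The conditional Borel–Cantelli lemma, applied to single iterations |
| Describing the moves | A convex hull, two lemmas and two observations | Continuity of Eq. 1 |
| Removing the inertia | Error vectors propagated and bounded over many iterations | One geometric series |
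| Reaching the target | A comparison of three radii | Iterating a contraction or a dilation |

The saving comes from the fact that a set of limit points is closed. Exact values such as $r=0$, and infinitely long sequences of moves, can then be used with no error terms.

## 6 Conclusion and future work

The local convergence theorem for LcRiPSO was shown to be false as printed. It was proven for continuous objectives under three added hypotheses: uniformity in time, absence of explosion, and case (i) or (ii) of the Corollary.

Some questions remain. The positive results use $\varepsilon_0>0$, as the original proof does. They do not cover the rule without a threshold that appears in the main text of the original paper, under which Example 1 is still a counterexample. Also, the bound $2(1-\omega)$ is not claimed to be sharp, and no estimate of the hitting time is given.

## Appendix 1

This appendix proves the Theorem and the Corollary of Sect. 4.1. The only probabilistic tool is Lévy's conditional Borel–Cantelli lemma (Williams 1991, Theorem 12.15): *if each event $E_t$ is determined by the history up to iteration $t$, then with probability 1, $\sum_tP_t(E_{t+1})=\infty$ implies that infinitely many $E_t$ occur.*

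**Observation** Each change of a personal best lowers its objective value by more than $\varepsilon_0$, and $F$ is bounded on $S$. Hence, in every run, all the vectors $p_t^k$ (including $g_t$) are eventually equal to constants $p^k$.

Fix a particle $i$, and write $X_t=(x_t^i,V_t^i)$. Let $L\subseteq\mathbb R^{2d}$ be the set of limit points of the sequence $(X_t)$. This set is closed, and it is non-empty unless the particle explodes.

**Lemma 1** *With probability 1 the following holds. If $(x,v)\in L$, and $\rho_k\in[0,1]$ and $z_k\in A_{p^k}$ for $k\in T^i$, then*

$$(x+v',v')\in L,\qquad\text{where }\ v'=\omega v+\sum_{k\in T^i}\varphi_k\rho_k(z_k-x).$$

*Proof* Apply Lévy's lemma to the events $\{X_t\in B\}$, for each of the countably many open balls $B$ with rational center and radius. Fix a run outside the union of the exceptional null sets. Let $B$ be any such ball containing $(x+v',v')$.

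For $k\notin T^i$, put $\rho_k=0$ and $z_k=p^k$. Equation 1 is continuous in the state and the draws, and there are finitely many possible neighbor sets. So there is a $\delta\in(0,1)$ such that $X_{t+1}\in B$ whenever $|X_t-(x,v)|<\delta$ and

$$|r_{kt}^i-\rho_k|<\delta,\qquad|f_{kt}^i(p_t^k)-z_k|<\delta\qquad\text{for all }k\in T_t^i .$$

For infinitely many $t$ we have $|X_t-(x,v)|<\delta$ and $p_t^k=p^k$ for all $k$. At each of these iterations, independence and Eq. 5 give

$$P_t(X_{t+1}\in B)\ge\prod_k\delta\,c(p^k,z_k,\delta)>0,$$

where the product is over all indices $k$ (each factor is at most 1). This bound does not depend on $t$, so $X_t\in B$ infinitely often. As $B$ can be arbitrarily small, $(x+v',v')\in L$. □

The rest of the argument is deterministic. Fix a run in which Lemma 1 holds and the particle does not explode, and define the closed set $W=\{w:(w,0)\in L\}$.

**Lemma 2** *The set $W$ is non-empty. If $w\in W$, and $\rho_k$ and $z_k$ are as in Lemma 1, then*

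$$w+\frac1{1-\omega}\sum_{k\in T^i}\varphi_k\rho_k(z_k-w)\in W. \tag{6}$$

*Proof* Let $(x,v)\in L$. Applying Lemma 1 $j$ times with all $\rho_k=0$ gives $(x+(\omega+\dots+\omega^j)v,\ \omega^jv)\in L$. Since $L$ is closed,

$$x+\frac{\omega}{1-\omega}\,v\in W. \tag{7}$$

So $W$ is non-empty. For $w\in W$, Lemma 1 gives $(w+u,u)\in L$ with $u=\sum_{k\in T^i}\varphi_k\rho_k(z_k-w)$. Equation 7 for this point is Eq. 6. □

*Proof of the Theorem* First note that

$$F(p^i)\le F(w)+\varepsilon_0\qquad\text{for every }w\in W\text{ in the interior of }S. \tag{8}$$

Otherwise, infinitely many positions $x_t^i$ would lie in $S$ and satisfy $F(x_t^i)<F(p^i)-\varepsilon_0$, and Eq. 2 would change the personal best after it has become constant. By continuity of $F$, it is now enough to show that $W\supseteq A_{p^i}$ for (a), and that $W=\mathbb R^d$ for (b).

(a) Let $z\in A_{p^i}$ and $w\in W$. Take $z_i=z$, $\rho_k=0$ for $k\ne i$, and $\rho_i>0$ so small that $\lambda=\varphi_i\rho_i/(1-\omega)<1$. Repeating Eq. 6 gives $z+(1-\lambda)^j(w-z)\in W$ for all $j$. Hence $z\in W$.

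(b) Let $\Lambda=\Phi_i/(1-\omega)>2$. Let $U$ be the set of all averages $\Phi_i^{-1}\sum_{k\in T^i}\varphi_kz_k$ with $z_k\in A_{p^k}$. Taking all $\rho_k=\lambda/\Lambda$ in Eq. 6 gives

$$q+(1-\lambda)(w-q)\in W\qquad\text{for all }w\in W,\ q\in U,\ \lambda\in[0,\Lambda].$$

The choice $\lambda=1$ shows that $U\subseteq W$. Each $A_{p^k}$ contains a ball of $\mathbb R^d$, so $U$ contains a ball, with center $q$ say. The choice $\lambda=\Lambda$ shows that if $W$ contains a ball centered at $q$, then it contains the concentric ball whose radius is $\Lambda-1$ times as large. Since $\Lambda-1>1$, it follows that $W=\mathbb R^d$. □

*Proof of the Corollary* It is enough to show that $p^i\in R_\varepsilon$ with probability 1, because Eq. 3 then follows from the Observation and dominated convergence. In case (i), part (b) gives $F(p^i)<\min_SF+\varepsilon$, so $p^i\in R_\varepsilon$.

In case (ii), by part (a), it is enough to show that for small $\varepsilon_0$ every $y\in S$ with

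$$F(y)\le F(z)+\varepsilon_0\qquad\text{for all }z\in S\text{ with }|z-y|<h$$

lies in $R_\varepsilon$. If this fails, there are such points $y_j\notin R_\varepsilon$ for $\varepsilon_0=1/j$. A subsequence converges to some $y\in S$, and $y\notin R_\varepsilon$ because $R_\varepsilon$ is open. Passing to the limit gives $F(y)\le F(z)$ for all $z\in S$ with $|z-y|<h$. So $y$ is a local minimizer and lies in $R_\varepsilon$, a contradiction. □

The last argument does not depend on the choice of the sets $I_c$. With $h>\operatorname{diam}S$ and part (b), it proves the remark on smaller sets $I_c$ in Sect. 4.1.

## Appendix 2

In this appendix $S=[-2,2]$, $F(x)=(x+1)^2$, $0<\varepsilon\le1$ and $0<\omega<1$. The only local minimizer is $-1$, so $R_\varepsilon\subseteq(-2,0)$. The particle index is omitted where possible. With $x_{-1}=x_0-V_0$, Eq. 1 reads, in any dimension,

$$x_{t+1}=\alpha_tx_t-\omega x_{t-1}+b_t,\qquad \alpha_t=1+\omega-\sum_{k\in T_t^i}\varphi_kr_{kt},\qquad b_t=\sum_{k\in T_t^i}\varphi_kr_{kt}f_{kt}(p_t^k). \tag{9}$$

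**Example 1** (fixed $f$, no explosion) Let $\theta=\sqrt\omega$, and let the coefficients of each neighbor set sum to at most $(1-\theta)^2$, so that $\alpha_t\ge2\theta$. Let $f(y)$ be uniform on $(0,2]$ if $y>0$, and uniform on $S$ otherwise. Then Eq. 4 holds. Start all particles at rest in $(0,2]$.

We claim that $x_t\ge\theta x_{t-1}>0$ for all particles and all $t$. This is true at $t=0$. If it is true up to $t$, then all personal bests are positive, so $b_t\ge0$ and

$$x_{t+1}\ge2\theta x_t-\theta^2x_{t-1}\ge\theta x_t>0 .$$

The same induction applied to $2-x_t$ gives $x_t\le2$. Thus no particle explodes, and $P(p_t^i\in R_\varepsilon)=0$ for all $i$ and $t$, whatever the value of $\varepsilon_0\ge0$.

The bound on $\varepsilon_0$ in case (ii) is also needed. Keep these coefficients, let $f(y)$ be uniform on $S\cap(y-h,y+h)$ with $h\le\min(1,\varepsilon_0/4)$, and start all particles at rest at $1$. The same induction confines them to $[1-h,1+h]$, where $F\ge F(1)-\varepsilon_0$. So no personal best ever changes.

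**Example 2** (fixed $f$, $A_y=S$, $\Phi_i>2(1-\omega)$) Let $f(y)$ be uniform on $S$, and let $\varphi_i\ge16$. Start particle $i$ at $1$, with a velocity so large that $|x_1|\ge16$ for all values of the draws.

Suppose that $|x_t|\ge4$. Given all draws except $r_{it}^i$, the point $x_{t+1}$ is uniform on an interval of length $\ell\ge16(|x_t|-2)\ge8|x_t|$. The mean of $|u|^{-1/2}$ over such an interval is largest when the interval is centered at $0$. It is therefore at most $(8/\ell)^{1/2}\le|x_t|^{-1/2}$.

Hence $(|x_t|^{-1/2})_{t\ge1}$, stopped when $|x_t|<4$, is a non-negative supermartingale that starts at a value of at most $1/4$. By the maximal inequality, it reaches $1/2$ with probability at most $1/2$. So, with probability at least $1/2$, the particle never returns to $S$, and its personal best remains $1\notin R_\varepsilon$.

**Example 3** ($A_y=S$, any coefficients) Let $f_{kt}^i(y)$ be uniform on $S$ with probability $2^{-t-2}/(n(n+1))$, and equal to $y$ otherwise. Equation 4 holds at every iteration. Start all particles at rest at $1$. There are at most $n(n+1)$ draws of $f$ per iteration, so with probability at least $1/2$ the uniform alternative is never selected and no particle ever moves. With the settings of Sect. 4.2, no particle explodes (Proposition 1), and the inequality on $\Phi_i$ holds.

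## Appendix 3

The first result is a version of known stability results. Quadratic forms were used for this purpose by Wakasa et al. (2010).

**Proposition 1** *Suppose that $T_t^i=T^i$ for all $t$, that $\gamma>0$, and that the second moment of $f_{kt}^i(y)$ under $P_t$ is bounded by a constant. Then, with probability 1, particle $i$ does not explode.*

*Proof* Condition on the initial state. In Eq. 9, $\alpha_t$ is independent of the history, with mean $m$ and variance $\frac1{12}\sum_{k\in T^i}\varphi_k^2$. Put $\kappa=m\omega/(1+\omega)$ and

$$Q(x,x')=|x|^2-2\kappa\langle x,x'\rangle+(\omega^2+\gamma/2)|x'|^2 .$$

Since $\gamma>0$, we have $|m|<1+\omega$. Hence $|\kappa|\le\omega$ and $Q$ is positive definite. Expanding gives, for some constant $\eta\in(0,1)$,

$$E\,Q(\alpha_tx-\omega x',x)=Q(x,x')-\tfrac\gamma2\left(|x|^2+|x'|^2\right)\le\eta^2Q(x,x').$$

Let $N_t=(E\,Q(x_t,x_{t-1}))^{1/2}$. Minkowski's inequality gives $N_{t+1}\le\eta N_t+(E|b_t|^2)^{1/2}$, so $N_t$ is bounded. By Fatou's lemma, $\liminf_tQ(x_t,x_{t-1})<\infty$ with probability 1. □

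**Proposition 2** *Consider the global best topology, with $f(y)$ normal with mean $y$ and covariance $\sigma^2I$. Here $\sigma=l\,|x_t^i-y|$ for a constant $l>0$, and a positive substitute is used when this distance is zero. Suppose that $n\ge2$, that the initial positions are distinct, that different particles draw independently, and that almost surely no particle explodes. Then, with probability 1, $F(p^i)\le\min_SF+\varepsilon_0$ for all $i$.*

*Proof* Given the history and the scalars $r$, each new position is normal with covariance $\tau^2I$, where $\tau^2=\sum_k(\varphi_kr_{kt}^i\sigma_k)^2>0$ almost surely. Hence, with probability 1, all positions ever taken by the swarm are distinct. So the final personal bests are distinct, and the substitute is eventually never used.

Let $g$ be the final global best, and consider a particle with $p^i\ne g$. For large $t$, its two standard deviations sum to at least $l\,|p^i-g|>0$. Take a bounded subsequence of its states. Along this subsequence, on the event that both scalars $r$ are at least $1/2$, the mean of the next position is bounded and $\tau$ stays in a compact subset of $(0,\infty)$. Thus, along the subsequence, the conditional probability of entering any given ball is bounded away from zero.

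By Lévy's lemma, the particle visits every rational ball infinitely often. As in Eq. 8, this gives $F(p^i)\le\min_SF+\varepsilon_0$. Such a particle exists because $n\ge2$, so the same bound holds for $g$, and hence for the remaining particle. □
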